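# Quadratic Lower Bounds for Exact Formulations of Contingency Costs in Security-Constrained Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The model of Challenge 3 of the Grid Optimization Competition charges the average plus the worst case, over $K$ branch outages, of the total overload on $m$ branches. The direct formulation of this cost has size $O(Km)$, and solvers replace it with a screened approximation. We show that in general no exact conic reformulation is asymptotically smaller, even if it uses auxiliary variables and need only be exact near one operating point. Size counts the entries of linear, second-order cone, and semidefinite inequality constraints.

The worst-case term alone needs size $Km/5-1$, for $K\le m/5$, on an outerplanar network of identical branches without reactive flow. On the same network, linear and second-order cone approximations of this term with small additive error $\varepsilon$ need size $\Omega(K\min\{m,\varepsilon^{-1/2}\}/\log^2 m)$. On every network, an exact formulation of the total cost needs size proportional to the number of distinct overloads on branches with nonzero reactive flow. This number reaches $m^2/4$ on a ring. Finally, we construct networks with widely varying reactances on which the hard DC security constraints need size $\Omega((m/\log m)^{5/4})$. None of the bounds relies on a complexity assumption.

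## 1 Introduction

A power system is dispatched so that it can withstand the loss of a transmission branch. Each outage, or contingency, redistributes flow over the remaining network, so a model with $K$ contingencies and $m$ branches contains about $Km$ post-contingency flows. In Challenge 3 of the Grid Optimization Competition (GOC3; Holzer et al. 2023), the limits on these flows are soft. The overloads caused by each contingency are summed, and the objective is charged both the average and the largest of these sums.

This cost is convex, but it is expensive to write out on large networks. Brun et al. (2025), whose alternating method handles GOC3 instances with up to 8,316 buses, omit it from the iterations of their tailored algorithm and from their dual bound. In a last step they screen around a candidate solution. They keep 30 contingencies with at most 20 branches each, sparsify the retained flows, and rescale the result. The screened cost works well in their experiments but has no accuracy guarantee.

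One might hope that a better reformulation would make screening unnecessary. Each post-contingency flow is a combination of only two base-case flows, and auxiliary variables can shrink a system far below its number of irredundant inequalities. We show that no such reformulation exists in general, and that the obstruction already appears on ring-shaped networks.

### 1.1 Literature Review

Much of the work on security constraints selects a subset of them. Ardakani and Bouffard (2013) identify umbrella constraints, which imply all the others. Weinhold and Mieth (2020) compute an irredundant description and remove at least 95% of the constraints in their test systems. Curtis et al. (2021) prescreen contingencies within a decomposition algorithm. Counting irredundant constraints does not bound the size of formulations with auxiliary variables. We know of no earlier superlinear lower bound for such formulations of single-period, single-outage security constraints or their penalties.

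Our tools come from the theory of extended formulations. Yannakakis (1991) and Gouveia et al. (2013) relate formulations to factorizations of slack matrices. Fooling sets are a standard obstruction to such factorizations (Fiorini et al. 2013). Their size is at most the square of the rank (Dietzfelbinger et al. 1996), and Friesen et al. (2015) construct matrices that attain this order. Braun et al. (2015) use weighted rectangle inequalities to treat approximate formulations. For stable set polytopes of bipartite graphs, Aprile et al. (2017) prove an $\Omega(n\log n)$ bound and find fooling sets that use every edge of a cubic bipartite graph without 4-cycles. Section 6 uses fooling sets of the same type in graphs of growing degree.

A second obstruction is algebraic degree, used by Gouveia et al. (2013) and sharpened by Fawzi and Safey El Din (2018). Nie et al. (2008) show that the level curves of a sum of Euclidean distances have exponential degree. Section 5 applies these two ideas to apparent power overloads.

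### 1.2 Contributions

We prove four lower bounds.

1. On an outerplanar network of identical branches with zero reactive flows, every conic formulation of the worst-case term that is exact near a certain secure point has size at least $Km/5-1$, for $K\le m/5$. The direct formulation has size at most $5Km$.
2. On the same network, linear and second-order cone (SOC) formulations of that term with additive error $\varepsilon\le10^{-4}$ have size $\Omega(K\min\{m,\varepsilon^{-1/2}\}/\log^2m)$.
3. On every network, at every point where no post-contingency flow is exactly at its limit, we determine the smallest size of a locally exact formulation of the total cost, up to a constant factor and an additive $K$. With nonzero reactive flows, it can be $\Theta(m^2)$ on a ring.
4. On suitable networks with widely varying reactances, the hard DC security constraints need size $\Omega((m/\log m)^{5/4})$, or $\Omega(m^{8/7})$ if the treewidth must be bounded. So does any approximation of the total cost within a finite factor.

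The quadratic bound for the total cost requires reactive flows. Without them, we prove a quadratic bound only for the worst-case term, and the exponent $5/4$ for the total cost.

Section 2 states the model, and Section 3 gives a general bound on formulation size. Sections 4, 5, and 6 treat the worst-case term, the total cost, and the hard constraints. Section 7 lists the remaining gaps. Proofs are collected in the appendix.

## 2 The Contingency Model

We write $[n]:=\{1,\dots,n\}$ and $[x]^+:=\max\{x,0\}$, and use $\mathbf 1[\cdot]$ for indicators.

### 2.1 Post-Contingency Flows and Costs

We consider one period of the model in Brun et al. (2025, Section 2.8), with the penalty coefficient scaled to one. A connected network has buses $\mathcal I$ and $m$ oriented branches $\mathcal J$. Branch $j$ has a positive reactance and a limit $s_j>0$. The contingencies form a set $\mathcal K\subseteq\mathcal J$ of $K\ge1$ branches, none of which disconnects the network.

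The variables are the net injections $p\in\mathbb R^{\mathcal I}$, with any imbalance spread evenly over the buses. Under the DC model, let $f_j(p)$ be the flow on branch $j$, and let $f_{kj}(p)$ be its flow after branch $k$ is lost. Both functions are linear. The change caused by the outage equals the DC flow of $f_k(p)$ units from the tail of $k$ to its head through the remaining network.

Reactive flows are unaffected by outages. We treat their magnitudes $q_j\ge0$ as data. A formulation with variable reactive flows restricts to this case, so our lower bounds also apply to it. Define

$$C_k(p):=\sum_{j\ne k}\Big[\sqrt{f_{kj}(p)^2+q_j^2}-s_j\Big]^+,\qquad C^{\rm wc}:=\max_{k\in\mathcal K}C_k,\qquad C^{\rm tot}:=\frac1K\sum_{k\in\mathcal K}C_k+C^{\rm wc}.$$

A pair $(k,j)$ is *overloaded* if its term is positive. The *security region* is $\mathcal S:=\{p:C^{\rm tot}(p)=0\}$. The *base-case region* is $\mathcal P:=\{p:f_j(p)^2+q_j^2\le s_j^2\ \forall j\}$.

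### 2.2 Conic Formulations

A *conic formulation* of a set $\mathcal X$ is a description

$$\mathcal X=\{x:\exists y\text{ such that }E(x,y)=0,\ \ S_i(x,y)\succeq0\ \ \forall i\in[r]\},\tag{1}$$

where all maps are affine and $S_i$ takes values in the symmetric matrices of order $d_i$. Its *size* is $\sum_i d_i^2$. Variables and linear equations are not counted.

The formulation is *linear* if every $d_i=1$, and *SOC* if every $d_i\le2$. A constraint $\|(a,b)\|_2\le c$ is one block of order two, and a bound on a norm with $n$ entries can be written with $n-1$ such blocks.

Let $C$ be a cost function, and let $\mathcal X$ be a set of pairs $(p,z)$. A formulation of $\mathcal X$ is *exact for $C$ near $\bar p$* if, for all $p$ in some neighborhood of $\bar p$, it contains $(p,z)$ precisely when $z\ge C(p)$. It has *error $\varepsilon$* if

$$\{(p,z):p\in\mathcal P,\ z\ge C(p)+\varepsilon\}\subseteq\mathcal X\subseteq\{(p,z):z\ge C(p)-\varepsilon\}.\tag{2}$$

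It has *factor $\Gamma\ge1$* if (2) holds with $\Gamma C$ and $C/\Gamma$ in place of $C+\varepsilon$ and $C-\varepsilon$.

The direct formulations of $C^{\rm wc}$ and $C^{\rm tot}$ use one cone and one sign constraint per pair, and have size at most $5Km$. The screened cost of Brun et al. (2025), with $N^{\rm ctg}$ contingencies and $N^{\rm br}$ branches each, has a formulation of size $O(N^{\rm ctg}N^{\rm br})$. Since (1) allows arbitrary coefficients, our bounds cover every choice of retained pairs, linear surrogate flows, and nonnegative scaling factors.

## 3 Slack Matrices and a Trace Bound

Take finitely many points $x_\iota\in\mathcal X$ and affine functions $g_\kappa$ that are nonnegative on $\mathcal X$. The matrix $M_{\iota\kappa}:=g_\kappa(x_\iota)$ is a *slack matrix* of $\mathcal X$. Lemma 1 is the form of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013) that we need.

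**Lemma 1.** *Suppose that $\mathcal X$ has formulation (1). Every slack matrix of $\mathcal X$ satisfies $M_{\iota\kappa}=\operatorname{tr}(A_\iota B_\kappa)$ for some positive semidefinite block-diagonal matrices $A_\iota,B_\kappa$ with block orders $1,d_1,\dots,d_r$.*

A square slack matrix is *fooling* if its diagonal is a positive constant and $M_{\iota\kappa}M_{\kappa\iota}=0$ for all $\iota\ne\kappa$. Lemma 2 adapts the rank argument of Dietzfelbinger et al. (1996) to semidefinite blocks, in a form that is stable under perturbation.

**Lemma 2.** *If $\mathcal X$ has a square slack matrix $M$ with positive trace, then every conic formulation of $\mathcal X$ has size at least*

$$\frac{(\operatorname{tr}M)^2}{\operatorname{tr}(M^2)}-1.$$

*In particular, a fooling matrix of order $F$ forces size at least $F-1$.*

## 4 The Worst-Case Cost

### 4.1 A Ring with Bypasses

Fix $n\ge4$ and $K\in[n]$. The network $\mathcal G_{n,K}$ consists of a ring of $3n$ branches

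$$\mathsf a_1,\mathsf b_1,\mathsf c_1,\ \dots,\ \mathsf a_n,\mathsf b_n,\mathsf c_n,$$

together with a two-branch path $\mathsf d_i,\mathsf e_i$ in parallel with each $\mathsf b_i$. All reactances and limits equal one, and $q=0$. The branches $\mathsf a_i$ are oriented counterclockwise and all others clockwise. Contingency $k\in[K]$ removes $\mathsf b_k$. The network is outerplanar, has maximum degree three, and has $m=5n$ branches.

Every contingency sends the same fraction of its flow through all the branches $\mathsf a_j$. It also loads its own bypass. We use the bypass overloads to give all contingencies the same cost, although they displace different amounts of flow. For $0\le\tau\le n$ and $k\in[K]$, define

$$g_{\tau k}(p):=\sum_{j\le\tau}\big(f_{k,\mathsf a_j}(p)-1\big)+\big(f_{k,\mathsf d_k}(p)-1\big).$$

These affine functions satisfy $g_{\tau k}\le C_k\le C^{\rm wc}$ everywhere. Proposition 1 computes their slack on a family of operating points. Let $\nu:=3/(32n+16)$.

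**Proposition 1.** *For $\sigma\in[n]$, $v\in\{0,1\}^K$, and $\lambda\in[0,1]$, there are injections $p=p_\lambda(\sigma,v)\in\mathcal P$ with $C^{\rm wc}(p)=\lambda\nu\sigma$ and*

$$C^{\rm wc}(p)-g_{\tau k}(p)=\begin{cases}\lambda\nu\,[\sigma-\tau]^+&\text{if }v_k=1,\\ \lambda\nu\,[\tau-\sigma]^+&\text{if }v_k=0.\end{cases}\tag{3}$$

*They are affine in $\lambda$, and $\bar p:=p_0(\sigma,v)$ does not depend on $(\sigma,v)$.*

### 4.2 Exact Formulations

In (3), each contingency compares $\sigma$ with $\tau$, and the bit $v_k$ sets the direction of the comparison. Theorem 1 shows that a formulation cannot share these comparisons among contingencies.

**Theorem 1.** *On $\mathcal G_{n,K}$, every conic formulation that is exact for $C^{\rm wc}$ near $\bar p$ has size at least $Kn-1=Km/5-1$.*

The point $\bar p$ is secure, and the formulation may depend on it. The bound therefore also applies to models built around a candidate solution.

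### 4.3 Approximate Formulations

A single norm has linear approximations whose size grows only as $\log(1/\varepsilon)$ (Ben-Tal and Nemirovski 2001). Theorem 2 rules out linear and SOC formulations of size $m\cdot\operatorname{polylog}(m/\varepsilon)$ for the worst-case cost. The error is measured in units of one branch limit.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le10^{-4}$, every linear or SOC formulation with error $\varepsilon$ for $C^{\rm wc}$ on $\mathcal G_{n,K}$ has size at least*

$$\frac{c\,K\min\{n,\varepsilon^{-1/2}\}}{\log^2n}.$$

Once $\varepsilon\le\min\{10^{-4},m^{-2}\}$, the direct formulation is thus optimal among SOC formulations up to a factor $O(\log^2m)$.

## 5 The Total Cost with Reactive Flows

Adding the average cost destroys the zero pattern in (3), so the total cost requires a different argument. For any network and any injection $\bar p$, let $Q(\bar p)$ be the number of distinct nonzero functions $(f_{kj}/q_j)^2$ among the pairs that have $q_j>0$ and are overloaded at $\bar p$. Each such function contributes an independent square root to the cost and doubles its algebraic degree.

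Theorem 3 shows that dropping the pairs that are not overloaded, and merging duplicates, is essentially the best possible exact reduction.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every network and every $\bar p$.*

1. *Every conic formulation that is exact for $C^{\rm tot}$ near $\bar p$ has size at least $c\,Q(\bar p)-1$.*
2. *Every finite system of linear and quadratic constraints that is exact for $C^{\rm tot}$ near $\bar p$ has at least $c\,Q(\bar p)-1$ continuous auxiliary variables. The constraints may be nonconvex and may involve any number of integer variables.*
3. *If no pair is exactly at its limit at $\bar p$, then some SOC formulation of size at most $4Q(\bar p)+K$ is exact for $C^{\rm tot}$ near $\bar p$.*

The number $Q(\bar p)$ can be quadratic at a point with one source and one sink.

**Corollary 1.** *Consider a ring with an even number $m\ge4$ of branches, unit reactances and limits, $q_j=1/2$ for all $j$, and $\mathcal K=\mathcal J$. There is a point $\bar p$ in the interior of $\mathcal P$ with $Q(\bar p)=m^2/4$. The smallest conic formulation that is exact for $C^{\rm tot}$ near $\bar p$ has size $\Theta(m^2)$.*

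On this ring, a screened cost can be locally exact only if $N^{\rm ctg}N^{\rm br}=\Omega(m^2)$. The degree argument says nothing about approximate formulations.

## 6 The Security Region

An approximation with finite factor must vanish exactly where the cost does, at least within $\mathcal P$. We now show that describing this zero set can already require superlinear size. Throughout this section $q=0$, so $\mathcal S$ is the usual polyhedron of DC security constraints.

### 6.1 A Fooling Matrix from Points and Lines

Let $\mathbb F$ be a field of characteristic other than two. Let $w_1,\dots,w_N\in\mathbb F^4$, with $N\ge4$, be directions of which any four are linearly independent. Take a finite set of points $\mathcal A\subseteq\mathbb F^4$, and let $\mathcal L$ consist of the lines in these directions that meet $\mathcal A$. Incidence graphs of this kind go back to Wenger (1991).

A *flag* is a pair $(a,\ell)\in\mathcal A\times\mathcal L$ with $a\in\ell$. There are $N|\mathcal A|$ flags.

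**Lemma 3.** *For each flag $\iota$ there are sets $S_\iota\subseteq\mathcal A$ and $T_\iota\subseteq\mathcal L$ such that no point of $S_\iota$ lies on a line of $T_\iota$, and the matrix*

$$M_{\iota,(a,\ell)}:=1-\mathbf 1[a\in S_\iota]-\mathbf 1[\ell\in T_\iota],$$

*with rows and columns indexed by flags, is fooling.*

### 6.2 Realization on a Sparse Network

We assign a monitored branch to each point and a contingency to each line. Using one branch per incidence would give only a linear bound. Proposition 2 instead builds the network from a sparse matrix factorization.

**Proposition 2.** *Let $W\in[0,1]^{\mathcal A\times\mathcal L}$ satisfy $W_{a\ell}=1$ precisely when $a\in\ell$. Suppose that $W=W_h\cdots W_1$, where the real factors have $B$ rows, columns, and nonzero entries in total. Then there is a network with $|\mathcal A|\le m=O(B)$ on which every conic formulation of a set between $\mathcal S\cap\mathcal P$ and $\mathcal S$ has size at least $N|\mathcal A|-1$. If $h=2$ and the inner dimension is $d$, the network has treewidth at most $2d+2$.*

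Theorem 4 applies this construction to a fast Fourier transform over a finite field, and to a matrix of rank at most 15 over the rationals.

**Theorem 4.** *For infinitely many $m$, there is a network with $m$ branches, $q=0$, and suitable reactances, limits, and contingencies, on which size $\Omega((m/\log m)^{5/4})$ is required of*

1. *every conic formulation of a set between $\mathcal S\cap\mathcal P$ and $\mathcal S$; and*
2. *every conic formulation with finite factor for $C^{\rm tot}$.*

*The same statement holds with the bound $\Omega(m^{8/7})$ for networks of treewidth at most 32.*

Unlike the rings above, these networks have reactances that span many orders of magnitude.

## 7 Conclusion

The GOC3 contingency cost has no exact conic formulation that is, in general, asymptotically smaller than the direct one. There are two separate causes: the maximum over contingencies, and the square roots in the apparent power overloads. The first persists under small errors for linear and SOC formulations.

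These results concern the size of one formulation in which every bus injection may vary. They do not bound the running time of constraint generation, and they are consistent with the success of screening when few pairs are overloaded.

Two gaps remain. For the security region, and for the total cost without reactive flows, we have only shown that the exponent lies between $5/4$ and $2$. We also do not know whether the dependence on $\varepsilon$ in Theorem 2 is optimal.

## A Appendix

Section A.1 proves two auxiliary results, and Section A.2 proves the statements of the main text in order.

### A.1 Technical Lemmas

Lemma A.1 is used for Theorem 2. Consider matrices with rows $(i,v)\in[D]\times\{0,1\}^K$ and columns $(t,k)\in[D]\times[K]$. Call a position *unit* if $v_k=1$ and $t=i$. Call it *null* if either $v_k=1$ and $t>i$, or $v_k=0$ and $t\le i$.

Let $H(G)$ and $Z(G)$ be $2^{-K}$ times the sum of the entries of $G$ in unit and null positions, respectively. A *rectangle* is the indicator matrix of a set of rows times a set of columns.

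**Lemma A.1.** *Every rectangle $R$ satisfies $H(R)\le5Z(R)+3$.*

*Proof.* For each $k$ that occurs in a column of $R$, let $t_k$ be the largest $t$ such that $(t,k)$ is a column of $R$. Let $u$ be the number of these $k$, and let $u_i$ be the number with $t_k=i$.

For a row $(i,v)$, let $Y$ count the columns $(t_k,k)$ that give a null position. Exactly one value of $v_k$ makes each of them null. For fixed $i$ and uniform $v$, the count $Y$ is therefore binomial with parameters $u$ and $1/2$.

Consider a row of $R$. If column $(i,k)$ of $R$ gives a unit position, then either $t_k=i$, or $t_k>i$ and $k$ is counted by $Y$. The row thus has at most $u_i+Y$ unit positions and at least $Y$ null positions in $R$. Its contribution to $2^K(H(R)-5Z(R))$ is at most

$$u_i-4Y\le u_i\,\mathbf 1[Y<u/4].$$

The right side is nonnegative, so we may sum it over all rows. Hoeffding's inequality gives $H(R)-5Z(R)\le u\,e^{-u/8}<3$. ∎

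Lemma A.2 is the standard conjugation argument for sums of square roots, as in Nie et al. (2008).

**Lemma A.2.** *Let $g_0,\dots,g_Q$ be real affine functions of one variable, with $g_1,\dots,g_Q$ nonconstant and distinct up to sign. Let $\omega_1,\dots,\omega_Q>0$. If a nonzero polynomial $\Phi(t,z)$ vanishes at uncountably many points of the graph of*

$$\varphi(t):=g_0(t)+\sum_{e=1}^Q\omega_e\sqrt{1+g_e(t)^2},$$

*then $\deg\Phi\ge2^Q$.*

*Proof.* The function $\Phi(t,\varphi(t))$ is real analytic, so it vanishes identically.

Each polynomial $1+g_e^2$ has two simple nonreal roots. No two of these polynomials share a root. Otherwise one of the real affine functions $g_e\pm g_{e'}$ would have a nonreal root and hence be zero. Analytic continuation around one root therefore changes the sign of one square root and preserves the others.

It follows that $\Phi$ vanishes on all $2^Q$ functions obtained from $\varphi$ by changing signs of the square roots. These functions are distinct. Indeed, if a nontrivial linear combination of the square roots vanished, changing one sign and subtracting would show that a single square root vanishes.

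For all but countably many $t$, the polynomial $\Phi(t,\cdot)$ is then nonzero and has $2^Q$ distinct roots. ∎

### A.2 Proofs of Results

#### Proof of Lemma 1

Choose a feasible point of (1) that maximizes $\sum_i\operatorname{rank}S_i$, and let $U_i$ be the range of $S_i$ there. The range of a sum of positive semidefinite matrices is the sum of their ranges. By convexity, the range of $S_i$ therefore lies in $U_i$ at every feasible point.

Add these range conditions as linear equations, and regard $S_i$ as a matrix on $U_i$. The resulting system is strictly feasible.

Apply strong conic duality to the minimization of $g_\kappa$, whose optimal value $\beta_\kappa$ is finite and nonnegative. It gives matrices $B_{\kappa i}\succeq0$ such that, on the feasible set,

$$g_\kappa(x)=\beta_\kappa+\sum_i\operatorname{tr}\big(S_i(x,y)B_{\kappa i}\big).$$

Choose a feasible $y_\iota$ for each $x_\iota$. Set $A_\iota:=\operatorname{diag}(1,S_1(x_\iota,y_\iota),\dots,S_r(x_\iota,y_\iota))$ and $B_\kappa:=\operatorname{diag}(\beta_\kappa,B_{\kappa1},\dots,B_{\kappa r})$. ∎

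#### Proof of Lemma 2

By Lemma 1, $M_{\iota\kappa}=\|B_\kappa^{1/2}A_\iota^{1/2}\|_F^2$. Polar decomposition gives a block-diagonal orthogonal matrix $U_\iota$ such that $B_\iota^{1/2}A_\iota^{1/2}U_\iota$ is symmetric. Define

$$V_\iota:=A_\iota^{1/2}U_\iota B_\iota^{1/2},\qquad X_{\iota\kappa}:=\operatorname{tr}(V_\iota V_\kappa).$$

The matrix $X$ is symmetric. Its rank is at most $1+\sum_id_i^2$, the dimension of the space of block-diagonal matrices. Moreover,

$$X_{\iota\kappa}=\operatorname{tr}\Big(\big(B_\kappa^{1/2}A_\iota^{1/2}U_\iota\big)\big(B_\iota^{1/2}A_\kappa^{1/2}U_\kappa\big)\Big).$$

Hence $X_{\iota\iota}=M_{\iota\iota}$, and the Cauchy–Schwarz inequality gives $X_{\iota\kappa}^2\le M_{\iota\kappa}M_{\kappa\iota}$. Applying the same inequality to the eigenvalues of $X$ yields

$$(\operatorname{tr}M)^2=(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2\le\Big(1+\sum_id_i^2\Big)\operatorname{tr}(M^2).\qquad∎$$

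#### Proof of Proposition 1

When $\mathsf b_k$ is lost, its flow divides between its bypass, of reactance $2$, and the rest of the ring, of effective reactance $2n+\frac23(n-1)$. The ring carries the fraction

$$\mu:=\frac{3}{4n+2}=8\nu$$

counterclockwise. Every $\mathsf a_j$ thus gains $\mu f_{\mathsf b_k}$, and $\mathsf d_k$ and $\mathsf e_k$ each gain $(1-\mu)f_{\mathsf b_k}$. Every other flow changes by at most $\mu|f_{\mathsf b_k}|$.

Set $v_i:=0$ for $i>K$. For $i\in[n]$, prescribe

$$\begin{aligned}
f_{\mathsf a_i}&=1-\nu\big(4+\lambda\mathbf 1[i>\sigma]\big), & f_{\mathsf b_i}&=(4+\lambda v_i)/8, & f_{\mathsf c_i}&=f_{\mathsf a_i}-f_{\mathsf b_i},\\
f_{\mathsf d_i}&=1+\lambda\nu\sigma(1-v_i)-(1-\mu)f_{\mathsf b_i}, & f_{\mathsf e_i}&=f_{\mathsf b_i}-f_{\mathsf d_i}.
\end{aligned}$$

These flows have zero signed sum around the ring and around each triangle. They are therefore the DC flows of the injections that balance them, which we call $p_\lambda(\sigma,v)$. The claims about dependence on $\lambda$ are immediate.

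Since $n\ge4$, we have $\mu\le1/6$ and $\nu\sigma<3/32$. Consequently,

$$f_{\mathsf a_i}\in[\tfrac{43}{48},1),\quad f_{\mathsf b_i}\in[\tfrac12,\tfrac58],\quad f_{\mathsf c_i}\in[0,\tfrac12],\quad f_{\mathsf d_i}\in[\tfrac38,\tfrac7{10}],\quad |f_{\mathsf e_i}|\le\tfrac14,$$

so the point lies in $\mathcal P$.

After contingency $k$, the flow on $\mathsf e_k$ has magnitude at most $\frac14+\frac58<1$. Apart from $\mathsf d_k$ and the $\mathsf a_j$, every other flow has magnitude at most $\frac7{10}+\frac5{48}<1$. The remaining flows are positive and satisfy

$$f_{k,\mathsf a_j}-1=\lambda\nu\big(v_k-\mathbf 1[j>\sigma]\big),\qquad f_{k,\mathsf d_k}-1=\lambda\nu\sigma(1-v_k).$$

Thus $C_k=\lambda\nu\sigma$ for every $k$. If $v_k=1$, then $g_{\tau k}=\lambda\nu\min\{\sigma,\tau\}$. If $v_k=0$, then $g_{\tau k}=\lambda\nu(\sigma-[\tau-\sigma]^+)$. This proves (3). ∎

#### Proof of Theorem 1

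Let $\mathcal X$ be the formulated set. The affine function $z-g_{\tau k}(p)$ vanishes at $(\bar p,0)\in\mathcal X$ and is nonnegative on $\mathcal X$ near that point. Since $\mathcal X$ is convex, the function is nonnegative on all of $\mathcal X$.

Choose $\lambda>0$ so small that the formulation is exact at every $p_\lambda(\sigma,v)$. Let $v^k$ be the $k$-th unit vector. To each $(\sigma,k)\in[n]\times[K]$, assign the point $(p_\lambda(\sigma,v^k),\lambda\nu\sigma)$ and the function $(z-g_{\sigma-1,k}(p))/(\lambda\nu)$. By (3), the slack matrix is

$$M_{(\sigma,k),(\tau,l)}=\begin{cases}[\sigma-\tau+1]^+&\text{if }k=l,\\ [\tau-1-\sigma]^+&\text{if }k\ne l.\end{cases}$$

Its diagonal entries equal one. An entry vanishes if $k=l$ and $\sigma<\tau$, and also if $k\ne l$ and $\sigma\ge\tau$. For any two distinct indices, one of the two cross entries is therefore zero. The matrix is fooling of order $Kn$, and Lemma 2 applies. ∎

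#### Proof of Theorem 2

Set

$$D:=\min\{n,\lfloor1/(40\sqrt\varepsilon)\rfloor\},\qquad\rho:=\lfloor n/D\rfloor,\qquad\Delta:=\frac{2\varepsilon}{\nu\rho}.$$

Since $\rho\ge n/(2D)$ and $\nu n\ge1/12$, we have $\Delta D\le48\varepsilon D^2\le1/30$.

Assign to row $(i,v)$ the point $(p_1(i\rho,v),\nu i\rho+\varepsilon)$. Assign to column $(t,k)$ the function $(z+\varepsilon-g_{(t-1)\rho,k}(p))/(\nu\rho)$. By (2), these define a slack matrix $M$. By (3), its entries equal $1+\Delta\le2$ in unit positions and $\Delta$ in null positions, and all are at most $D+1$. In particular,

$$H(M)-15Z(M)\ge\frac{KD}{2}-\frac{15\Delta KD^2}{2}\ge\frac{KD}{4}.\tag{4}$$

We show that each block of the formulation contributes $O(\log^2n)$ to the left side.

First, we normalize the blocks. By Lemma 1, $M$ is a sum of $r+1$ matrices with entries $\operatorname{tr}(A_\iota B_\kappa)$, where the factors are positive semidefinite of order two. Blocks of order one are padded with zeros.

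Fix one summand and let $\Sigma:=\sum_\kappa B_\kappa$. Replace $A_\iota$ by $\Sigma^{1/2}A_\iota\Sigma^{1/2}$ and $B_\kappa$ by $\Sigma^{-1/2}B_\kappa\Sigma^{-1/2}$, using the pseudoinverse if necessary. The entries are unchanged. Now $B_\kappa\preceq I$, and $\operatorname{tr}A_\iota$ is a row sum of the summand, hence at most $\Lambda:=2n^3$.

Diagonalizing the factors splits the summand into four matrices of the form

$$G_{\iota\kappa}=\alpha_\iota\beta_\kappa\sin^2\delta_{\iota\kappa},\qquad0\le\alpha_\iota\le\Lambda,\quad0\le\beta_\kappa\le1.$$

Here $\delta_{\iota\kappa}\in[0,\pi/2]$ is the distance on the circle $\mathbb R/\pi\mathbb Z$ between a point determined by $\iota$ and a point determined by $\kappa$. Each such $G$ is entrywise at most $M$.

Next, we decompose $G$ by level sets. Let $R_{ab}$ be the rectangle $\{\alpha_\iota>a\}\times\{\beta_\kappa>b\}$. With products of matrices taken entrywise,

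$$G=\int_0^\Lambda\!\!\int_0^1R_{ab}\sin^2\delta\;db\,da.$$

Fix $a,b>0$ and put $L:=\max\{2,\lfloor\sqrt{ab}\rfloor\}$. Cut the circle into $L$ equal arcs with a uniformly random rotation, and color the arcs independently and uniformly with two colors. Two points at distance $\delta$ receive different colors with probability $\frac12\min\{L\delta/\pi,1\}$.

For two independent colorings, the positions where both colors differ form four disjoint rectangles. The matrix $P:=\min\{\delta,\pi/L\}^2$ is therefore $(2\pi/L)^2$ times an average of sums of four rectangles. Intersections of rectangles are rectangles, so Lemma A.1 gives

$$H(R_{ab}P)\le5Z(R_{ab}P)+48\pi^2/L^2.$$

In a unit position of $R_{ab}$ we have $ab\sin^2\delta\le2$. Hence $\delta\le\frac\pi2\sin\delta\le\pi/L$, and so $\sin^2\delta\le P$ there. In every position, $P\le\delta^2\le3\sin^2\delta$. It follows that

$$H(R_{ab}\sin^2\delta)-15Z(R_{ab}\sin^2\delta)\le\frac{48\pi^2}{L^2}\le192\pi^2\min\Big\{1,\frac1{ab}\Big\}.$$

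Finally, the last minimum integrates to $1+\ln\Lambda+\frac12\ln^2\Lambda$. Thus $H(G)-15Z(G)=O(\log^2n)$. Summing over the $4(r+1)$ matrices $G$ and using (4) gives $KD=O((r+1)\log^2n)$.

No affine set satisfies (2), so $r\ge1$. Since $D\ge\frac1{80}\min\{n,\varepsilon^{-1/2}\}$, the result follows. ∎

#### Proof of Theorem 3

We use the following case of quantifier elimination (Basu et al. 2006, Theorem 14.16). Suppose that a subset of $\mathbb R^2$ is the projection of a subset of $\mathbb R^{2+u}$ defined by finitely many polynomial equations and inequalities of degree at most two. Then it has a quantifier-free description by polynomials of degree at most $2^{c_1(u+1)}$. The constant $c_1$ is absolute and does not depend on the number of constraints.

We begin with part 2. Take an open ball around $\bar p$ on which the system is exact and every pair overloaded at $\bar p$ remains overloaded. Pass to a smaller ball, not necessarily containing $\bar p$, on which each polynomial $f_{kj}$ and $f_{kj}^2+q_j^2-s_j^2$ has constant sign.

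The finitely many closed sets $\{C_k=C^{\rm wc}\}$ cover this ball, so one of them contains a still smaller ball $U$. On $U$, collecting equal square roots gives

$$C^{\rm tot}=g_0+\sum_{e=1}^{Q'}\omega_e\sqrt{1+g_e^2}.$$

Here $g_0$ is affine, and the $g_e$ are nonzero linear functions of the form $f_{kj}/q_j$, distinct up to sign. Every overloaded pair has positive weight in the average cost, so $\omega_e>0$ and $Q'\ge Q(\bar p)$.

Restrict $p$ to a line through $U$ whose direction annihilates no $g_e$ and no $g_e\pm g_{e'}$ with $e\ne e'$. On an interval of this line, the cost is a function $\varphi$ as in Lemma A.2.

Suppose that the system has $u$ continuous auxiliary variables. Each assignment of the integer variables defines a subset of the $(t,z)$-plane. There are countably many assignments, so one of these subsets contains uncountably many points of the graph of $\varphi$ over the interval. It contains no point below this part of the graph, so these points lie on its boundary.

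At every boundary point, some nonzero polynomial in the quantifier-free description vanishes. One such polynomial thus vanishes at uncountably many points of the graph. Lemma A.2 gives $2^{Q'}\le2^{c_1(u+1)}$, which proves part 2 with $c=1/c_1$.

For part 1, note that the tuples $(x,S_1(x,y),\dots,S_r(x,y))$ with $E(x,y)=0$ form an affine subspace. Write its defining equations and substitute $S_i=V_iV_i^{\mathsf T}$, with $V_i$ a square matrix of new variables. The result is a quadratic description of the same set with $\sum_id_i^2$ auxiliary variables, and part 2 applies.

For part 3, the set of overloaded pairs is constant near $\bar p$. The terms with $q_j=0$ or $f_{kj}\equiv0$ are affine there. Introduce a variable $y_e\ge\sqrt{1+g_e^2}$ for each of the $Q(\bar p)$ distinct square roots, and let $\widetilde C_k(p,y)$ be the resulting affine expression for $C_k$. Its coefficients on $y$ are nonnegative. The $K$ inequalities

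$$z\ge\frac1K\sum_k\widetilde C_k+\widetilde C_l\qquad\forall l\in\mathcal K$$

therefore complete a locally exact formulation of size $4Q(\bar p)+K$. ∎

#### Proof of Corollary 1

Orient the ring clockwise. The base-case flows range over all vectors with zero sum, and $f_{kj}=f_j-f_k$. Choose $\bar p$ with $f_j=0.8$ for $j\le m/2$ and $f_j=-0.8$ otherwise. This point is interior to $\mathcal P$ because $0.8^2+0.5^2<1$.

Pairs within one half of the ring have zero post-contingency real flow and are strictly within their limits. Pairs in opposite halves have $|f_{kj}|=1.6$ and are overloaded. The $m^2/4$ functions $(f_j-f_k)^2$ with $j\le m/2<k$ are distinct, so $Q(\bar p)=m^2/4$. Parts 1 and 3 of Theorem 3 finish the proof. ∎

#### Proof of Lemma 3

Choose $\mathbb F_+\subset\mathbb F\setminus\{0\}$ containing exactly one of $x$ and $-x$ for every $x\ne0$. For the flag $\iota=(a,\,a+\mathbb Fw_i)$, let $\widehat T_\iota$ consist of the lines

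$$a+\mathbb Fw_l\quad(l<i)\qquad\text{and}\qquad a+xw_l+\mathbb Fw_{l'}\quad(l<i,\ l<l',\ x\in\mathbb F_+).$$

Set $T_\iota:=\widehat T_\iota\cap\mathcal L$. Let $S_\iota$ contain the points of $\mathcal A\setminus\{a\}$ that lie on no line of $\widehat T_\iota$. The incidence condition then holds, and $M$ has entries in $\{0,1\}$.

The line of $\iota$ is not of the first kind, and no line of the second kind contains $a$. Hence $M_{\iota\iota}=1$.

Suppose that $M_{\iota\kappa}=M_{\kappa\iota}=1$ for a different flag $\kappa=(a',\,a'+\mathbb Fw_{i'})$. If $a=a'$, we may assume $i'<i$. Then the line of $\kappa$ belongs to $T_\iota$, a contradiction.

Otherwise $a'$ lies on a line of $\widehat T_\iota$, so $a'-a$ has one of the forms

$$\text{(i)}\ \ xw_l\ \ (x\ne0,\ l<i),\qquad\text{(ii)}\ \ xw_l+yw_{l'}\ \ (x\in\mathbb F_+,\ y\ne0,\ l<l').$$

The same holds for $a-a'$, with $i'$ in place of $i$. Any four directions are independent, so a nonzero vector has at most one representation by at most two directions. The two representations are therefore negatives of each other.

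In case (ii), this puts both $x$ and $-x$ in $\mathbb F_+$, which is impossible. In case (i), we have $l<i$ and $l<i'$. After exchanging the flags if necessary, $x\in\mathbb F_+$. The line of $\kappa$ is then $a+xw_l+\mathbb Fw_{i'}\in T_\iota$, again a contradiction. ∎

#### Proof of Proposition 2

Let $W_i$ have rows $\mathcal V_i$ and columns $\mathcal V_{i-1}$, where $\mathcal V_0=\mathcal L$ and $\mathcal V_h=\mathcal A$. Choose $\Lambda$ larger than every absolute row sum of every factor, and let $\eta>0$ be small.

The network has a reference bus $o$ and two buses $v^+,v^-$ for each $v$ in each layer $\mathcal V_i$. We specify its branches by their susceptances, the reciprocals of their reactances.

- For $\ell\in\mathcal V_0$, join $\ell^+$, $\ell^-$, and $o$ in a triangle of unit susceptances. The branches $\ell^+\ell^-$ are the contingencies.
- For each nonzero entry $c=(W_i)_{vu}$, add two branches of susceptance $\eta^i|c|$. They join $u^\pm$ to $v^\pm$ if $c>0$, and $u^\pm$ to $v^\mp$ if $c<0$.
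- For $v\in\mathcal V_i$ with $i\ge1$, join each of $v^\pm$ to $o$ with susceptance $\eta^i\big(\Lambda-\sum_u|(W_i)_{vu}|\big)$.
- For $a\in\mathcal V_h$, add a monitored branch $a^+a^-$ of susceptance $\eta^{h+1}$.

The number of branches is at least $|\mathcal A|$ and is $O(B)$. If $h=2$, deleting $o$ and the $2d$ middle buses leaves a matching, so the treewidth is at most $2d+2$.

We first compute the effect of an outage. Suppose that $\ell^+\ell^-$ carries flow $\phi_\ell$ and is lost. The change $\theta$ in the bus angles, with $\theta_o=0$, is the response of the remaining network to injections $\pm\phi_\ell$ at $\ell^\pm$.

Divide the balance equations of layer $i$ by $\eta^i$. The resulting coefficients are polynomial in $\eta$. At $\eta=0$, the system is block triangular and nonsingular, so its solution is continuous there.

Write $\vartheta_v:=\theta_{v^+}-\theta_{v^-}$. At $\eta=0$, we have $\vartheta_\ell=2\phi_\ell$, the other differences in layer $0$ vanish, and

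$$\vartheta_v=\Lambda^{-1}\sum_u(W_i)_{vu}\,\vartheta_u\qquad\forall v\in\mathcal V_i,\ i\ge1.$$

Let $X_a$ be the base-case angle difference across $a^+a^-$, and let $Y_\ell:=2\Lambda^{-h}\phi_\ell$. After contingency $\ell$, that angle difference is

$$X_a+W^\eta_{a\ell}Y_\ell,\qquad\text{where }W^\eta\to W\text{ as }\eta\to0.$$

Put $\xi:=\max_{a,\ell}|W^\eta_{a\ell}-W_{a\ell}|$, and give each monitored branch the limit $\eta^{h+1}(1+\xi)$.

Next, we choose the operating points. Take $\gamma\in(0,\frac12]$ such that $W_{a\ell}\le1-2\gamma$ whenever $a\notin\ell$. Every vector of bus angles arises from some injection, and the monitored and outaged branches have disjoint endpoints. For each flag $\iota$, we can therefore choose an injection $p_\iota$ with

$$X_a=\gamma\mathbf 1[a\in S_\iota],\qquad Y_\ell=1-\gamma+\gamma\mathbf 1[\ell\in T_\iota].$$

If $a\in\ell$, then $X_a+W_{a\ell}Y_\ell=1-\gamma M_{\iota,(a,\ell)}$, with $M$ as in Lemma 3. If $a\notin\ell$, this quantity lies in $[0,1-\gamma]$. Since $|Y_\ell|\le1$, the monitored branches respect their limits before and after every outage.

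Give every other branch a limit exceeding the magnitudes of all its base-case and post-contingency flows at the finitely many points $p_\iota$. Then $p_\iota\in\mathcal S\cap\mathcal P$.

For each flag $(a,\ell)$, the affine function $1+\xi-X_a-W^\eta_{a\ell}Y_\ell$ is nonnegative on $\mathcal S$. The resulting slack matrix tends to $\gamma M$ as $\eta\to0$. Its trace ratio in Lemma 2 thus tends to $N|\mathcal A|$, and exceeds $N|\mathcal A|-1$ for small $\eta$. Size is an integer, so it is at least $N|\mathcal A|-1$. ∎

#### Proof of Theorem 4

Adding the equation $z=0$ to a formulation with finite factor gives a formulation, of the same size, of a set between $\mathcal S\cap\mathcal P$ and $\mathcal S$. It therefore suffices to prove part 1 for both families of networks.

For the first family, let $\mathbb F$ have $N=3^e$ elements, with $e\ge2$. Use the directions $(1,t,t^2,t^3)$ for $t\in\mathbb F$. Any four are independent by the Vandermonde determinant. Let $\mathcal A=\mathbb F^4$, so that $|\mathcal L|=N^4$, and let $W$ be the incidence matrix.

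The lines in direction $w_i$ form the quotient group $\mathbb F^4/\mathbb Fw_i\cong\mathbb Z_3^{3e}$. The map $W$ pulls a function on each quotient back to $\mathbb F^4\cong\mathbb Z_3^{4e}$ and adds the results. Characters pull back to characters, so $W$ is a composition of three maps:

1. a Fourier transform on each of the $N$ quotients;
2. a matrix with one nonzero entry in each of its $N^4$ columns; and
3. an inverse Fourier transform on $\mathbb F^4$.

The Fourier transform on $\mathbb Z_3^u$ is a product of $u$ matrices with three nonzero entries per row. Separating real and imaginary parts therefore gives a real factorization with $B=O(N^4\log N)$. Proposition 2 yields $N^4\le m=O(N^4\log N)$ and size at least

$$N^5-1=\Omega\big((m/\log m)^{5/4}\big).$$

For the second family, let $\mathbb F=\mathbb Q$ and let $N\ge5$ be prime. We obtain short directions by reducing the moment curve modulo $N$, an idea used by Bárány et al. (2001).

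For $i\in[N]$, the lattice $\mathbb Z(1,i,i^2,i^3)+N\mathbb Z^4$ has determinant $N^3$. By Minkowski's theorem, it contains a nonzero vector $w_i$ with $\|w_i\|_\infty\le N^{3/4}<N$. Modulo $N$, this vector is a nonzero multiple of $(1,i,i^2,i^3)$. Any four of these vectors are thus independent modulo $N$, and hence over $\mathbb Q$.

Let $\mathcal A=[R]^4$ with $R:=\lceil N^{7/4}\rceil$. Each line of $\mathcal L$ in direction $w_i$ contains a point $a\in\mathcal A$ with $a+w_i\notin\mathcal A$. There are at most $4N^{3/4}R^3$ such points, so $|\mathcal L|\le4R^4$.

Define $W_{a\ell}:=1-\epsilon\operatorname{dist}(a,\ell)^2$, using Euclidean distance and a constant $\epsilon>0$ small enough that all entries are nonnegative. Each column is a polynomial of degree at most two in the four coordinates of $a$. Hence $W=W_2W_1$ with inner dimension $15$.

Proposition 2 gives a network of treewidth at most $32$ with $m=\Theta(R^4)=\Theta(N^7)$. Every formulation has size at least $NR^4-1=\Omega(m^{8/7})$. ∎
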